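# Minimax Counting and Localization of Autocovariance Change Points under Heavy Tails and Short or Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well the number and locations of autocovariance change points can be recovered from a $d$-dimensional time series of length $T$ with only $q>2$ moments. Dependence may decay geometrically, subgeometrically or at any polynomial rate. For at most $\bar K$ changes of size at least $\kappa$ and spacing at least $\delta$, the minimax probability of miscounting them, or misplacing one by $r$, is
$$\min\{1,\ (dT/\delta)\,\Pi(\delta,\kappa)+\bar K\,\Pi(r,\kappa)\}.$$
The function $\Pi$ is explicit, and the formula holds up to constant factors in front and in the first argument of $\Pi$. In particular, the localization error is free of $d$ and $T$ already at the detection boundary. We also characterize adaptation to unknown spacing by a summability condition over scales. Adaptation is free under geometric decay and has an unavoidable cost under polynomial decay. The results sharpen and extend the consistency theorem of Han (2023), and they yield a delay bound for online detection.

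INDEX WORDS: autocovariance change point, minimax localization, heavy tails, long memory, adaptation

# Chapter 1. Introduction

## 1.1 Overview

A change in the second-order structure of many series can be imitated by an extreme observation, or by a long excursion due to serial dependence. Han (2023, Theorem 2.4.1 and Corollary 2.4.1) studies this problem under four moments and geometrically decaying functional dependence. Let $\kappa$ be the smallest jump in max-norm, $\delta$ the smallest spacing, $W$ a window size and $b_T$ a divergent sequence. That result assumes
$$\delta\kappa\gtrsim b_T\log W\sqrt{W\log(T\vee d)}$$
and concludes that, with high probability,
$$\widehat K=K,\qquad \max_k|\widehat t_k-t_k|\lesssim\kappa^{-1}\log W\sqrt{W\log(T\vee d)}.\tag{1.1.1}$$

We improve it in four ways.

1. **Rates.** Under the same assumptions and at fixed confidence, it suffices that each change satisfies $\delta_k\kappa_k^2\gtrsim\log(dT/\delta_k)$, with its own jump and spacing. The error is $O(\kappa_k^{-2}\log(2K))$. Neither a window size nor a jump size has to be supplied.
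2. **Assumptions.** We allow every $q>2$, so cross products may have infinite variance. We also allow every polynomial rate of decay, including long memory.
3. **Optimality.** For all these moment orders and decay rates, lower bounds match both the detection condition and the localization error, with no logarithmic gap.
4. **Adaptation.** We determine which trade-offs between spacing and jump size can be handled by a single procedure.

## 1.2 Earlier work on offline change point detection

Verzelen et al. (2023) and Pilliat et al. (2023) give sharp multiscale results for mean changes in independent data. Cho and Kirch (2022) and Chen et al. (2022) localize mean changes under dependence and finite moments. Li et al. (2026) study minimax testing for heavy-tailed mean changes. Optimal results for means do not settle our problem, because treating the $d^2$ cross products as generic series can lose a polynomial factor (Remark 2.5.2).

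For covariance changes, Aue et al. (2009) treat dependent data in fixed dimension, and Wang et al. (2021) treat independent sub-Gaussian data in high dimension. Besides Han (2023), three recent papers are closest to ours.

- Xu et al. (2026) estimate autocovariance matrices under four moments and geometric dependence. For nonlinear processes their bound loses a logarithm of the sample size.
- Luo et al. (2026) obtain localization error $O_{\mathbb P}(\kappa_k^{-2})$ for moment changes measured in operator norm. They assume sub-Gaussian tails, exponential mixing and a signal that grows polynomially with the dimension.
- Cho and Li (2026) allow $2+2\epsilon$ design moments for a single regression change in independent data. Their max-norm localization bound contains a logarithm of the dimension.

We know of no earlier minimax localization theory for high-dimensional autocovariance changes under heavy tails and slowly decaying dependence.

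Several of our ingredients are borrowed. The estimator is a variant of median-of-means (see Lugosi and Mendelson, 2019). Decomposition into $m$-dependent layers is standard (Liu et al., 2013). Keeping the shortest significant intervals follows Baranowski et al. (2019) and Pilliat et al. (2023). The stability of exponential weights is familiar from differential privacy (McSherry and Talwar, 2007), and the sparse-spike lower bound follows Devroye et al. (2016).

The main additional steps are a covering bound for long excursions of single coordinates, and a weighted vote that removes the dimension from the localization error although no independent sample split is available.

## 1.3 Earlier work on online change point detection

Yu et al. (2020) bound the delay for univariate mean changes, and Tang et al. (2026) consider heavy tails and contamination. Han (2023, Theorem 3.3.1) states a logarithmic delay for autocovariance changes. Its proof bounds $\log t$ by $d$ and absorbs this factor into a constant. The constants in our delay bound do not depend on $d$.

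## 1.4 Organization of this paper

Chapter 2 gives the offline procedure, its guarantees and the lower bounds. Chapter 3 treats streaming data. Each chapter ends with its proofs.

## 1.5 Notation

Intervals of time are sets of integers, and *dyadic* means a power of two. We write $\|\cdot\|_q$ for the $L^q$ norm and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. For a scalar sequence $z$, put
$$|z|_I=\Big(|I|^{-1}\sum_{t\in I}z_t^2\Big)^{1/2}.$$
By Minkowski's inequality, $\||z|_I\|_q\le\max_{t\in I}\|z_t\|_q$ for $q\ge2$. Positive constants $c,C$, with or without subscripts, depend only on the quantities $q,b,\phi,\ell$ of Section 2.1. Those without subscripts may change between occurrences.

# Chapter 2. Autocovariance change points under short or long memory

Section 2.1 describes the model. Sections 2.2 and 2.3 construct the estimator and the scan statistic. Section 2.4 contains the algorithm and the main theorem, and Section 2.5 shows that it is optimal. Proofs are in Section 2.6.

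## 2.1 Problem Setup

We observe centered vectors $Y_t=G_t(\ldots,\epsilon_{t-1},\epsilon_t)\in\mathbb R^d$ for $1\le t\le T$, where the innovations $\epsilon_t$ are i.i.d. For any process of this form, write
$$Y_t^{(m)}=\mathbb E[Y_t\mid\epsilon_{t-m+1},\ldots,\epsilon_t],\qquad Y_t^{(0)}=\mathbb EY_t.$$

Fix $q>2$ and put $\gamma_0=\min\{1/2,1-2/q\}$. Dependence is described by the profile
$$\Psi(x)=(1+x)^{-b}e^{-\phi(x)},\qquad x\ge0.$$
We allow either $\phi\equiv0$ with any $b>0$, or $b>\gamma_0$ with any concave nondecreasing $\phi$ such that $\phi(0)=0$.

**Assumption 1.** *For all $t,j$ and $m\ge0$, $\ \|Y_{t,j}-Y_{t,j}^{(m)}\|_q\le\Psi(m)$.*

This is coordinate-wise near-epoch dependence (McLeish, 1975). The case $m=0$ is the moment bound $\|Y_{t,j}\|_q\le1$, and a constant in front of $\Psi$ can be removed by rescaling the data. Dependence between coordinates is unrestricted.

**Remark 2.1.1.** Let $\vartheta_k$ be the functional dependence measure of Wu (2005): the largest $L^q$ change in any $Y_{t,j}$ when $\epsilon_{t-k}$ is replaced by an independent copy. The increments $Y_{t,j}^{(k+1)}-Y_{t,j}^{(k)}$ are martingale differences in $k$, with norm at most $\vartheta_k$ by Jensen's inequality. Burkholder's inequality gives
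$$\|Y_{t,j}-Y_{t,j}^{(m)}\|_q\le C\Big(\sum_{k\ge m}\vartheta_k^2\Big)^{1/2}.$$
Hence Han's assumptions imply Assumption 1, after rescaling, with $q=4$, $b=1$ and a nonzero linear $\phi$. The condition $\vartheta_k\lesssim(1+k)^{-b-1/2}$ gives the polynomial profile, so $\vartheta_k$ need not be summable.

Fix a lag $\ell\ge0$.

**Assumption 2.** *There are times $0=t_0<t_1<\dots<t_{K+1}=T$, with gaps larger than $\ell$, such that $\mathbb E[Y_{t-\ell}Y_t^\intercal]=\Sigma^k$ on the regime $\mathcal R_k=(t_{k-1}+\ell,t_k]$, and $\Sigma^{k+1}\ne\Sigma^k$.*

Stationarity within a regime is not required. For $1\le k\le K$ define
$$\kappa_k=\|\Sigma^{k+1}-\Sigma^k\|_{\max}\le2,\qquad \delta_k=\min\{t_k-t_{k-1},\,t_{k+1}-t_k\}.$$

With $\gamma=\min\{\gamma_0,b\}$, let
$$\Lambda(h)=\begin{cases}h^{-2}\log^2(e+1/h),& b=\gamma_0=1/2,\\ h^{-1/\gamma},&\text{otherwise.}\end{cases}$$
All our results are expressed through
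$$\Pi(x,h)=\exp\{-x/\Lambda(h)\}+\{\Psi(x)/h\}^q.\tag{2.1.1}$$
The first term accounts for the accumulation of many short fluctuations. The second accounts for one excursion of height $h$ and length $x$.

## 2.2 Block-truncated estimator

Let $Z_t=(Y_{t-\ell}^\intercal,Y_t^\intercal)^\intercal\in\mathbb R^{2d}$. We index matrix entries by $a=(j,j')$ with $j\le d<j'$, so that $\Sigma^k_a=\mathbb E[Z_{t,j}Z_{t,j'}]$ on $\mathcal R_k$. With $\tau=20$, define for a block of times $Q$
$$X_{Q,a}=\Big(1\wedge\frac{\tau}{|Z_j|_Q}\Big)\Big(1\wedge\frac{\tau}{|Z_{j'}|_Q}\Big)\frac1{|Q|}\sum_{t\in Q}Z_{t,j}Z_{t,j'}.$$

For a target accuracy $h\in(0,1]$, let $B=B(h)$ be the smallest dyadic integer with $B\ge C_0\Lambda(h)$. Here $C_0\ge\ell+2$ is a large constant fixed in Lemma 2.6.3.

Let $I$ be an interval of dyadic length $n\ge8C_0\Lambda(h)$, and cut it into blocks of length $B$. For each $a$, discard the lowest and the highest quarter of the values $X_{Q,a}$ and average the rest. This defines the matrix $\widehat\Sigma_I(h)$.

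**Theorem 2.2.1** (Deviation bound)**.** *Under Assumptions 1 and 2, if $I\subset\mathcal R_k$, then*
$$\mathbb P\big(\|\widehat\Sigma_I(h)-\Sigma^k\|_{\max}>h\big)\le C_*\,d\,\Pi(c_*n,h).$$

The estimator is also Lipschitz. If primes denote statistics computed from other data $Z'$, and $R=Z-Z'$, then
$$\frac Bn\sum_{Q\subset I}|X_{Q,a}-X'_{Q,a}|\le\tau(|R_j|_I+|R_{j'}|_I),\qquad
|\widehat\Sigma_{I,a}-\widehat\Sigma'_{I,a}|\le2\tau(|R_j|_I+|R_{j'}|_I).\tag{2.2.1}$$
Indeed, $X_{Q,a}$ is the inner product of two projections onto the $|\cdot|_Q$-ball of radius $\tau$. Projections are contractions, so Cauchy–Schwarz gives the first bound, for any union $I$ of blocks. The second follows because sorting is an $\ell^1$ contraction.

## 2.3 Gapped moving sum statistic

For a dyadic scale $n$ and a checkpoint $u\in n\mathbb Z$ with $6n\le u\le T-5n$, put
$$I^-=(u-5n,u-4n],\qquad I^+=(u+4n,u+5n],\qquad S(u,n,h)=\widehat\Sigma_{I^+}(h)-\widehat\Sigma_{I^-}(h).$$
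The data in the gap between the two windows will be used for localization.

Choose $\alpha\in(0,1]$ and budgets $\alpha_n\ge0$, for dyadic $n\le T$, with $\sum_n\alpha_n\le\alpha$. Let $h_n$ be the smallest $h\in(0,1]$ such that
$$n\ge8C_0\Lambda(h)\quad\text{and}\quad C_*(dT/n)\,\Pi(c_*n,h)\le\alpha_n.\tag{2.3.1}$$
A scale with no such $h$ is not used.

## 2.4 Detection algorithm

**Algorithm 1.**

*Counting.* Flag the interval $(u-6n,u+6n)$ whenever $\|S(u,n,h_n)\|_{\max}>2h_n$. Go through the flagged intervals in order of increasing length, keeping each one that is disjoint from those already kept. Let $\widetilde t_1<\dots<\widetilde t_{\widehat K}$ be the centers of the kept intervals, and put $\widetilde t_0=0$ and $\widetilde t_{\widehat K+1}=T$.

*Localization.* For each $1\le k\le\widehat K$:

1. Let $n$ be the largest dyadic integer not exceeding $\frac1{16}\min\{\widetilde t_k-\widetilde t_{k-1},\widetilde t_{k+1}-\widetilde t_k\}$. Let $u$ be a multiple of $n$ nearest to $\widetilde t_k$.
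2. Let $h\le1$ be the largest dyadic number with $n\ge8C_0\Lambda(h)$ and $\|S(u,n,h)\|_{\max}\ge128h$. If $n$ or $h$ does not exist, return $\widehat t_k=\widetilde t_k$.
3. With $S=S(u,n,h)$ and $\lambda=\log(3d)/(16h)$, form probability weights $\pi_a\propto\exp(\lambda|S_a|)$.
4. Cut time into blocks at the multiples of $B=B(h)$. Set $V_{Q,a}=1$ if $X_{Q,a}$ is closer to $\widehat\Sigma_{I^+,a}$ than to $\widehat\Sigma_{I^-,a}$, and $V_{Q,a}=-1$ otherwise. Return
$$\widehat t_k\in\operatorname*{argmin}_{s\in B\mathbb Z,\ |s-u|\le n}\ \sum_{Q\subset(u-n,s]}\sum_a\pi_aV_{Q,a}.$$

Call $t_k$ *visible* if some dyadic integer $n\le\delta_k/1024$ satisfies
$$C_1(dT/n)\,\Pi(c_1n,\kappa_k)\le\alpha_n,\tag{2.4.1}$$
where $C_1$ is a sufficiently large constant and $c_1$ a sufficiently small one.

**Theorem 2.4.1** (Counting and localization)**.** *Let Assumptions 1 and 2 hold.*

*(i) With probability at least $1-\alpha$, every kept interval contains a change point, and every visible $t_k$ is the only change point in a kept interval whose center is within $\delta_k/170$ of $t_k$.*

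*(ii) If all change points are visible, then for any $r_1,\ldots,r_K\ge1$,*
$$\mathbb P\big(\widehat K=K\text{ and }|\widehat t_k-t_k|<r_k\text{ for all }k\big)\ge1-2\alpha-C\sum_{k=1}^K\Pi(cr_k,\kappa_k).$$

**Corollary 2.4.1** (Geometric decay)**.** *Let $\phi$ be linear and nonzero, and take $\alpha_n=\alpha n/(2T)$. Suppose that, for a sufficiently large $C$,*
$$\delta_k\kappa_k^{1/\gamma}\ge C\log\frac{dT}{\alpha\delta_k}\quad\text{for all }k.$$
*Then, with probability at least $1-3\alpha$, we have $\widehat K=K$ and $|\widehat t_k-t_k|\le C\kappa_k^{-1/\gamma}\log(2K/\alpha)$ for all $k$.*

To see this, note that $x\kappa^{1/\gamma}\ge1$ implies $(1+x)^{-b}\le\kappa$. For $\kappa\le2$ we then have
$$\Pi(x,\kappa)\le e^{-x\kappa^{1/\gamma}}+e^{-q\phi(x)}\le2e^{-cx\kappa^{1/\gamma}}.\tag{2.4.2}$$
So (2.4.1) holds for the dyadic $n\in(\delta_k/2048,\delta_k/1024]$, and part (ii) applies with the stated radii.

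**Remark 2.4.1.** Han's setting has $\gamma=1/2$. The population moving sum used there is at most $\kappa\sqrt{W/2}$ at an isolated jump of size $\kappa$. It exceeds the noise level of that analysis only if $W\kappa^2\gtrsim\log^2W\log(T\vee d)$. For such $W$, the bound (1.1.1) is at least of order $\kappa^{-2}\log^2W\log(T\vee d)$, and for $W\asymp\delta$ it grows like $\sqrt\delta$ or faster. Corollary 2.4.1 removes both losses, also at Han's confidence level $1-(T\vee d)^{-2}$.

## 2.5 Lower bounds and the cost of adaptation

Let $d\ge2$ and $\kappa_0=\Psi(\ell)^2/16$. The classes below consist of processes satisfying Assumptions 1 and 2, and they include those with $K=0$. Infima are over all estimators.

**Theorem 2.5.1** (Minimax risk)**.**

*(i) Let $\mathcal N$ be a nonempty set of dyadic integers in $(\ell,T/4]$, and let $0<\kappa(n)\le\kappa_0$ for $n\in\mathcal N$. Consider the class in which each change point satisfies $\delta_k\ge n$ and $\kappa_k\ge\kappa(n)$ for some $n\in\mathcal N$. Put $F(s)=\sum_{n\in\mathcal N}(dT/n)\,\Pi(sn,\kappa(n))$. Then*
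$$c\min\{1,F(C)\}\le\inf\sup\mathbb P(\widehat K\ne K)\le CF(c).$$

*(ii) Let $\delta>\ell$ be dyadic, $0<\kappa\le\kappa_0$, $\bar K\ge2$ and $T\ge(2\bar K+1)\delta$. Let $r$ be an integer with $1\le r\le\delta/4$. Consider the class with $K\le\bar K$, all $\delta_k\ge\delta$ and all $\kappa_k\ge\kappa$. Put $F(s)=(dT/\delta)\,\Pi(s\delta,\kappa)+\bar K\,\Pi(sr,\kappa)$. Then*
$$c\min\{1,F(C)\}\le\inf\sup\mathbb P\big(\widehat K\ne K\text{ or }\max_k|\widehat t_k-t_k|\ge r\big)\le CF(c).$$

*Both lower bounds remain true when every segment is required to be strictly stationary.*

For $N\ge2$, let $x^*(N)$ be the smallest $x$ at which $N\,\Pi(x,\kappa)$ is at most a small fixed constant. At a small fixed error probability, part (ii) says that the condition $\delta\gtrsim x^*(dT/\delta)$ is necessary and sufficient for counting. The optimal localization radius is then of order $x^*(\bar K)$. Formula (2.1.1) gives the following orders.

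| Decay of dependence | Order of $x^*(N)$ |
|---|---|
| Geometric, $\phi$ linear and nonzero | $\kappa^{-1/\gamma}\log N$ |
| $\phi(x)=x^\beta$ with $0<\beta<1$ | $\kappa^{-1/\gamma}\log N+(\log N)^{1/\beta}$ |
| Polynomial, $\phi\equiv0$ and any $b>0$ | $\Lambda(\kappa)\log N+(N^{1/q}/\kappa)^{1/b}$ |

**Remark 2.5.1.** Under geometric decay, Corollary 2.4.1 attains the boundary at all spacings at once. Under polynomial decay this is impossible in general. Take $\kappa(n)=D(dT/n)^{1/q}\Psi(n)\le\kappa_0$ on $J$ scales at which the second term of $\Pi$ dominates. On any one of these scales, a large constant $D$ suffices. By part (i), a procedure that works on all of them needs $D\gtrsim J^{1/q}$, and this order is attained.

**Remark 2.5.2.** Dependence contributes the term $(dT/\delta)^{1/q}\Psi(\delta)$ to the detection boundary. The cross products form $d^2$ series with $q/2$ moments and a profile of order $\Psi$. For mean changes in arbitrary series of that kind, Step 2 of Section 2.6.3, applied to $d^2$ directly observed series, forces the larger term $(d^2T/\delta)^{2/q}\Psi(\delta)$. The product structure is therefore essential.

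**Remark 2.5.3.** Like Han's theoretical threshold, our tuning uses the moment and dependence bounds. The constants are not optimized. The lower bounds concern the class in Assumption 1. Under slow decay we do not claim that they are sharp for the smaller class defined by bounds on $\vartheta_k$.

## 2.6 Proofs for Chapter 2

Put $A=1/\Psi(\ell)$. Since $-\log\Psi$ is concave and vanishes at zero, it is subadditive. Hence $\Psi((m-\ell)_+)\le A\Psi(m)$, and
$$\|Z_{t,j}\|_q\le1,\qquad\|Z_{t,j}-Z_{t,j}^{(m)}\|_q\le A\Psi(m).\tag{2.6.1}$$

We have $4\Lambda(2h)\le\Lambda(h)\le C\Lambda(2h)$, and
$$\Psi(y)\le\{(1+x)/(1+y)\}^b\,\Psi(x)\qquad(y\ge x).\tag{2.6.2}$$
Thus $\Pi$ is nonincreasing in both arguments, and $\Pi(x,h/2)\le C\Pi(cx,h)$. Moreover, for $h\le1$ and $x\ge c\Lambda(h)$,
$$\sum_{i\ge0}\Pi(2^ix,h)+\sum_{i\ge0}\Pi(x,2^ih)\le C\,\Pi(x,h).\tag{2.6.3}$$

### 2.6.1 Proof of Theorem 2.2.1

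Let $p=\min\{2,q/2\}$, so that $1-1/p=\gamma_0$. We use the inequality of von Bahr and Esseen (1965): independent centered variables satisfy $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ for $1\le p\le2$.

Put $v(B)=B^{-1/2}\log(2B)$ if $b=\gamma_0=1/2$, and $v(B)=B^{-\gamma}$ otherwise.

**Lemma 2.6.1.** *Let $H_t^{(m)}=Z_{t,j}^{(m)}Z_{t,j'}^{(m)}$ for any two coordinates, possibly equal. For a block $Q$ of dyadic length $B$,*
$$\Big\|B^{-1}\sum_{t\in Q}\big(H_t^{(B)}-\mathbb EH_t^{(B)}\big)\Big\|_p\le Cv(B).$$

*Proof.* Write $H^{(B)}=\sum_m(H^{(m)}-H^{(m/2)})$, where $m=1,2,4,\ldots,B$ and $Z^{(1/2)}=0$. For each $m$, cut $Q$ into runs $P$ of length $m$. Let $\xi_P$ be the average of $H^{(m)}-H^{(m/2)}$ over $P$. Then $|\xi_P|\le U_PV_P$, where
$$U_P=|Z_j^{(m)}-Z_j^{(m/2)}|_P+|Z_{j'}^{(m)}-Z_{j'}^{(m/2)}|_P,\qquad V_P=|Z_j^{(m)}|_P\vee|Z_{j'}^{(m/2)}|_P.$$
Here $\|U_P\|_q\le Cm^{-b}$ and $\|V_P\|_q\le2$, so $\|\xi_P\|_p\le Cm^{-b}$. Runs of the same parity depend on disjoint innovations. The norm in the lemma is therefore at most
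$$C\sum_m m^{-b}(m/B)^{\gamma_0}.$$
This is at most $CB^{-\gamma}$ if $b\ne\gamma_0$, and at most $CB^{-\gamma}\log(2B)$ in every case.

It remains to treat $b=\gamma_0<1/2$, where $p=q/2$. Apply the bound just obtained with equal coordinates and block length $m$. Since $(x-1)_+^2\le(x^2-1)_+$ for $x\ge0$ and $\mathbb E|Z_j^{(m)}|_P^2\le1$, we get
$$\|(|Z_j^{(m)}|_P-1)_+\|_q\le Cm^{-\gamma/4},$$
and likewise for $j'$. Together with the bound on $U_P$, this gives $\|(V_P-1)_+\|_q\le Cm^{-\gamma/4}$.

Split $\xi_P$ into $\xi_P/(V_P\vee1)$ and a remainder. The first part has $L^2$ norm at most $Cm^{-b}$. The remainder is bounded by $U_P(V_P-1)_+$, so its $L^p$ norm is at most $Cm^{-b-\gamma/4}$. Centering and summing the two parts separately gives the bound
$$C\sum_m m^{-b}\big\{(m/B)^{1/2}+m^{-\gamma/4}(m/B)^\gamma\big\}\le CB^{-\gamma}.\qquad\square$$

**Lemma 2.6.2.** *Let $z$ be a scalar process with $\|z_t-z_t^{(m)}\|_q\le A\Psi(m)$ for all $t,m$. Cut an interval $I$ of dyadic length $n$ into blocks of dyadic length $B\le n$. There is $C_2$ such that, for $\eta\ge C_2B^{-b}$,*
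$$\mathbb P\big(|z-z^{(B)}|_Q>\eta\text{ for more than }1/64\text{ of the blocks }Q\big)\le C\{\Psi(cn)/\eta\}^q.$$

*Proof.* **Step 1: reduction to heavy cells.** Put $M=\max\{B,n/8192\}=2^JB$ and $m_i=2^iB$. Define
$$D_i=z^{(2m_i)}-z^{(m_i)},\qquad w_i=\frac1{32(i+1)(i+2)},\qquad g_i=q\log\frac{\eta}{\Psi(m_i)}.$$
For $0\le i<J$, cut $I$ into *cells* of length $m_i$. Call such a cell $P$ *heavy* if $|D_i|_P>w_i\eta$. By Markov's inequality, this has probability at most $(2A/w_i)^qe^{-g_i}$. Let $U$ be the union of all heavy cells; it is a union of blocks.

Suppose that $|U|\le n/128$ and $|z-z^{(M)}|_I\le\eta/32$. Since $|D_i\mathbb 1_{U^c}|_I\le w_i\eta$ and $\sum w_i\le1/32$, we have
$$|(z-z^{(B)})\mathbb 1_{U^c}|_I\le\eta/16.$$
The fraction of blocks with $|z-z^{(B)}|_Q>\eta$ is then at most $1/128+1/256<1/64$.

By Markov's inequality, $|z-z^{(M)}|_I>\eta/32$ has probability at most $Ce^{-g_J}$. Also $e^{-g_J}\le\{\Psi(n/8192)/\eta\}^q$. So it suffices to prove
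$$\mathbb P(|U|>n/128)\le e^{-g_J}.$$
We may assume $J\ge1$, in which case $M=n/8192$.

**Step 2: covering.** Whether the cell $P=(s,s+m_i]$ is heavy depends only on the innovations in $P^*=(s-2m_i,s+m_i]$. Select heavy cells greedily, from longest to shortest, keeping the sets $P^*$ disjoint. Every heavy cell lies in the threefold concentric enlargement of some selected $P^*$. Hence $|U|\le9V$, where $V$ is the total length of the selected cells.

For $\theta>0$, expanding the product over the selected cells gives
$$e^{\theta V}\le\sum_{\mathcal P}\prod_{P\in\mathcal P}(e^{\theta|P|}-1)\mathbb 1\{P\text{ is heavy}\}.$$
The sum runs over all families of cells with pairwise disjoint $P^*$, including the empty family. Within each family the indicators are independent. Using $e^x-1\le xe^x$, we obtain
$$\log\mathbb Ee^{\theta V}\le\sum_P(e^{\theta|P|}-1)\,\mathbb P(P\text{ is heavy})\le\theta n\sum_{i<J}(2A/w_i)^qe^{\theta m_i-g_i}.\tag{2.6.4}$$

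**Step 3: choice of $\theta$.** We have
$$g_i/q=\log\{\eta(1+m_i)^b\}+\phi(m_i)\ge\log C_2+ib\log2.$$
When $i$ increases by one, the first summand increases by at most $b\log2$. It therefore at most doubles if $C_2\ge2^b$. The second at most doubles by concavity. Thus $g_{i+1}\le2g_i$.

Take $\theta=g_J/(2M)=4096\,g_J/n$. Then $\theta m_i\le g_i/2$, and the last sum in (2.6.4) is at most
$$C_2^{-q/2}\sum_{i\ge0}(2A/w_i)^q\,2^{-iqb/2}.$$
This is below $1/2304$ for large $C_2$. Consequently,
$$\mathbb P(|U|>n/128)\le\mathbb P(V>n/1152)\le e^{-\theta n/2304}\le e^{-g_J}.\qquad\square$$

**Lemma 2.6.3.** *Let $C_0$ be large enough, $h\in(0,1]$ and $B=B(h)$. Let $I\subset\mathcal R_k$ have dyadic length $n\ge B$. Compute the block statistics either from $Z$ or from $Z^{(M)}$ with a fixed $M\ge B$. Let $F_a$ be the fraction of blocks in $I$ with $|X_{Q,a}-\Sigma_a^k|>h$. Then*
$$\max_a\mathbb P(F_a>1/16)\le C\,\Pi(cn,h),\qquad\mathbb P\big(\max_aF_a>1/16\big)\le Cd\,\Pi(cn,h).$$

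*Proof.* Let $\bar Z$ be the process used. By Jensen's inequality it satisfies (2.6.1), and $\bar Z^{(B)}=Z^{(B)}$. Call $Q$ *regular* for $a=(j,j')$ if
$$|Z_j^{(B)}|_Q\vee|Z_{j'}^{(B)}|_Q\le\tau-1\quad\text{and}\quad\Big|B^{-1}\sum_{t\in Q}H_t^{(B)}-\Sigma_a^k\Big|\le h/2.$$
We have $|\mathbb EH_t^{(B)}-\Sigma_a^k|\le2A\Psi(B)\le Cv(B)$. By Lemma 2.6.1, a block is irregular with probability at most $2/19^2+Cv(B)/h$. This is at most $1/64$ for large $C_0$, uniformly in $h$.

Regularity is independent across blocks of the same parity. By Hoeffding's inequality, more than $1/32$ of the blocks are irregular for $a$ with probability at most $2e^{-cn/B}$.

Put $\eta=h/(4\tau)$. Since $B\ge C_0h^{-1/b}$, we have $\eta\ge C_2B^{-b}$ for large $C_0$. Suppose that $Q$ is regular and that $|\bar Z_j-Z_j^{(B)}|_Q$ and $|\bar Z_{j'}-Z_{j'}^{(B)}|_Q$ are at most $\eta$. Then no truncation occurs, and Cauchy–Schwarz gives
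$$|X_{Q,a}-\Sigma_a^k|\le h/2+2\tau\eta=h.$$
Lemma 2.6.2, applied to the coordinates $j$ and $j'$, now proves the first claim.

For the second claim, the irregularity events range over $d^2$ entries, but Lemma 2.6.2 is needed for only $2d$ coordinates. Finish with the inequality $\min\{1,d^2e^{-x}\}\le de^{-x/2}$. $\square$

If $\max_aF_a\le1/16$, every value retained in $\widehat\Sigma_I(h)$ is within $h$ of its target. Theorem 2.2.1 follows. $\square$

### 2.6.2 Proof of Theorem 2.4.1

The constants $c,C$ in this proof do not depend on $c_1,C_1$, which are chosen last. By (2.4.1), a visible change satisfies $n/\Lambda(\kappa_k)\ge c_1^{-1}\log C_1$. This ratio, and hence $\delta_k/\Lambda(\kappa_k)$, may be assumed as large as needed.

**Step 1: counting.** Let $\mathcal E$ be the event that, at every scale $n$ in use, $\widehat\Sigma_I(h_n)$ has error at most $h_n$ on every interval $I=(in,(i+1)n]$ contained in a regime. Theorem 2.2.1 and (2.3.1) give $\mathbb P(\mathcal E)\ge1-\alpha$. We work on $\mathcal E$.

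Every scale in use exceeds $\ell$. If $(u-6n,u+6n)$ contains no change point, then $I^-$ and $I^+$ lie in one regime and the interval is not flagged. Hence every kept interval contains a change point.

Let $t_k$ be visible at scale $n$. Then $h=\kappa_k/5$ satisfies (2.3.1), so $h_n\le\kappa_k/5$. For a multiple $u$ of $n$ nearest to $t_k$, we have $I^-\subset\mathcal R_k$ and $I^+\subset\mathcal R_{k+1}$. Therefore
$$\|S(u,n,h_n)\|_{\max}\ge\kappa_k-2h_n>2h_n.$$
This flagged interval contains $t_k$ and meets a kept interval of scale at most $n$. That kept interval lies within $24n<\delta_k$ of $t_k$, so the only change point it can contain is $t_k$. Its center is then within $6n\le\delta_k/170$ of $t_k$. This proves (i).

**Step 2: reduction to deterministic tuning.** Suppose that all change points are visible. On $\mathcal E$ we have $\widehat K=K$, and each estimated gap has relative error at most $1/85$. Fix $k$ and write $\kappa=\kappa_k$ and $\Delta=\Sigma^{k+1}-\Sigma^k$. The pair $(n,u)$ used for localization satisfies
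$$\delta_k/33\le n\le\delta_k/15,\qquad|u-t_k|\le n.$$
At most six deterministic pairs have these properties. For each of them, $I^-\subset\mathcal R_k$ and $I^+\subset\mathcal R_{k+1}$.

Let $\mathcal E_k$ be the event that both estimates $\widehat\Sigma_{I^\pm}(h)$ have error at most $h$, for all these pairs and all dyadic $h\in[\kappa/512,1]$. These estimates are defined because $\delta_k/\Lambda(\kappa)$ is large. By Theorem 2.2.1 and (2.6.3),
$$\mathbb P(\mathcal E_k^c)\le Cd\,\Pi(c\delta_k,\kappa).$$
On $\mathcal E\cap\mathcal E_k$, the dyadic $h\in[\kappa/512,\kappa/256)$ passes the test in item 2 of the algorithm. Any larger $h$ that passes has $\kappa\ge126h$. So the selected $h$ lies in $[\kappa/512,\kappa/126]$.

By a union bound, it suffices to analyze each of at most 18 deterministic triples $(n,u,h)$. Fix one, and let $\mathcal G$ be the event that its two window estimates have error at most $h$.

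**Step 3: wrong votes on one interval.** Let $W\subset(u-3n,u+3n]$ be an interval of dyadic length $w$ that is a union of blocks and lies in $\mathcal R_k$ or $\mathcal R_{k+1}$. A vote $V_{Q,a}$ is *wrong* if it equals $1$ in $\mathcal R_k$ or $-1$ in $\mathcal R_{k+1}$. Let $f(W)$ be the $\pi$-average over $a$ of the fraction of wrong votes in $W$. We claim that
$$\mathbb P\big(\mathcal G\cap\{f(W)\ge1/4\}\big)\le C\,\Pi(cw,h)+C\sqrt d\,\{\Psi(n)/h\}^q.\tag{2.6.5}$$

Put $L=\log(3d)$, so that $\lambda=L/(16h)$. We introduce two comparison weights. The first is deterministic: $\pi_a^*\propto\exp(\lambda|\Delta_a|)$. For the second, compute $S$ from $Z^{(n)}$, project its entry $a$ onto $[\Delta_a-2h,\Delta_a+2h]$, and call the result $S'_a$. Put $\pi'_a\propto\exp(\lambda|S'_a|)$. On $\mathcal G$, both $S_a$ and $S'_a$ are within $2h$ of $\Delta_a$, so
$$\pi_a\vee\pi'_a\le e^{L/4}\pi_a^*.\tag{2.6.6}$$
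We bound the weight of three sets of entries.

*Weak entries.* Call $a$ weak if $|\Delta_a|\le6h$. On $\mathcal G$, weak entries have $|S_a|\le8h$, whereas $\|S\|_{\max}\ge124h$. Their total $\pi$-weight is at most $d^2e^{-116L/16}\le1/128$.

*Unstable entries.* Put $R=Z-Z^{(n)}$. Let $\mathcal U$ be the set of $a=(j,j')$ with
$$\sum_{I\in\{I^-,I^+,W\}}(|R_j|_I+|R_{j'}|_I)>\frac h{16\tau L}.$$
By (2.6.1), $\mathbb P(a\in\mathcal U)\le CL^q\{\Psi(n)/h\}^q$. Since $\pi^*$ is deterministic, Markov's inequality gives
$$\mathbb P\big(\pi^*(\mathcal U)>e^{-L/4}/32\big)\le Ce^{L/4}L^q\{\Psi(n)/h\}^q\le C\sqrt d\,\{\Psi(n)/h\}^q.\tag{2.6.7}$$

Suppose that $\mathcal G$ holds and the event in (2.6.7) does not. By (2.6.6), $\pi(\mathcal U)$ and $\pi'(\mathcal U)$ are at most $1/32$. For $a\notin\mathcal U$, (2.2.1) gives $\lambda|S_a-S'_a|\le1/128$, because the projection cannot increase the distance to $S_a$. The normalizing sum of $\pi'$ is thus at most $\frac{32}{31}e^{1/128}$ times that of $\pi$. Hence
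$$\pi_a\le\tfrac{32}{31}e^{1/64}\pi'_a\le2\pi'_a\qquad(a\notin\mathcal U).\tag{2.6.8}$$

*Noisy entries.* Let $\mathcal B$ be the set of $a$ with $F_a>1/16$, where $F_a$ is as in Lemma 2.6.3, computed on $W$ from $Z^{(n)}$. This set depends only on the innovations in $(u-4n,u+3n]$. The weights $\pi'$ depend only on innovations outside that interval. By independence and Lemma 2.6.3,
$$\mathbb P\big(\pi'(\mathcal B)>1/32\big)\le32\sum_a\mathbb E[\pi'_a]\,\mathbb P(a\in\mathcal B)\le C\,\Pi(cw,h).\tag{2.6.9}$$

Now let $a$ belong to none of the three sets. By (2.2.1), the block statistics computed from $Z$ and from $Z^{(n)}$ differ by more than $h$ on at most $1/16$ of the blocks of $W$. So $X_{Q,a}$ is within $2h$ of its target on at least $7/8$ of the blocks. On $\mathcal G$, such a value is within $3h$ of the correct window estimate and more than $3h$ from the other. Its vote is therefore correct.

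On $\mathcal G$, outside the events in (2.6.7) and (2.6.9), we conclude with (2.6.8) that
$$f(W)\le\frac18+\frac1{128}+\frac1{32}+\frac2{32}<\frac14.$$
This proves (2.6.5).

**Step 4: localization.** Write $r=r_k$, and let $\widehat t$ be the output for the fixed triple. If $r<4B$, then $r\le C\Lambda(\kappa)$ and (ii) is trivial for a large enough constant. Assume $r\ge4B$.

Suppose that $\widehat t\ge t_k+r$. Let $s^+$ be the smallest multiple of $B$ with $s^+\ge t_k+\ell$. Since $\ell<B$, we have $\widehat t-s^+\ge r/2$, and $s^+$ is a candidate in the minimization. By minimality, the weighted votes in $(s^+,\widehat t]$ have nonpositive sum. At least half of their weight is therefore wrong. Rounding $\widehat t-s^+$ up to a dyadic $w\in[r/2,2n]$ gives
$$f((s^+,s^++w])\ge1/4.$$
If $\widehat t\le t_k-r$, the same argument gives $f((s^--w,s^-])\ge1/4$ for some dyadic $w\in[r/2,2n]$, where $s^-$ is the largest multiple of $B$ not exceeding $t_k$. In both cases the interval meets the conditions of Step 3.

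Let $J$ be the number of dyadic lengths in $[r/2,2n]$. If $J=0$, no error of size $r$ is possible. Otherwise $r/4\le n2^{1-J}$, so (2.6.2) gives $J^2\Psi(n)^q\le C\Psi(r/4)^q$. Sum (2.6.5) over $w$, using (2.6.3) and $J\sqrt d\le J^2+d$. This yields
$$\mathbb P\big(\mathcal G\cap\{|\widehat t-t_k|\ge r\}\big)\le C\,\Pi(cr,\kappa)+Cd\,\Pi(c\delta_k,\kappa).$$

Summing over triples and over $k$, the total failure probability is at most
$$\alpha+C\sum_k\Pi(cr_k,\kappa_k)+\sum_kCd\,\Pi(c\delta_k,\kappa_k).$$
If $C_1\ge C$ and $c_1\le c$, then (2.4.1) bounds the $k$th term of the last sum by $\alpha\delta_k/T$. Since $\sum_k\delta_k\le T$, part (ii) follows. $\square$

### 2.6.3 Proof of Theorem 2.5.1

**Upper bounds.** In (ii), set $\mathcal N=\{\delta\}$ and $\kappa(\delta)=\kappa$. For $n\in\mathcal N$ take
$$\alpha_{n/1024}=1024\,C_1(dT/n)\,\Pi(c_1n/1024,\kappa(n)),$$
and set the other budgets to zero. If the sum of these numbers exceeds one, there is nothing to prove. This always happens when some $n\in\mathcal N$ is below $1024$. Otherwise all change points are visible and Theorem 2.4.1 applies.

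**Common construction for the lower bounds.** Put $\sigma=\Psi(\ell)/2$, so that $\kappa_0=\sigma^2/4$. We use $\lfloor d/2\rfloor$ independent pairs
$$Y_{t,2i-1}=\sigma\zeta_{t,i},\qquad Y_{t,2i}=\sigma\zeta_{t-\ell,i}\,\xi_{t,i},$$
and one zero coordinate if $d$ is odd. The $\zeta_{t,i}$ are i.i.d., symmetric and independent of $\xi$, with $\|\zeta_{t,i}\|_q=1$. They are random signs unless stated otherwise. The process $\xi$ will satisfy
$$\|\xi_{t,i}\|_q\le1,\qquad\|\xi_{t,i}-\xi_{t,i}^{(m)}\|_q\le\Psi(m)\quad(m\ge1).\tag{2.6.10}$$
Assumption 1 then holds. The approximation error is at most $2\sigma\le\Psi(m)$ for $m\le\ell$, and at most $\sigma\Psi(m)$ for $m>\ell$.

Entry $(2i-1,2i)$ of the lag-$\ell$ autocovariance equals $\sigma^2\,\mathbb E\zeta^2\,\mathbb E\xi_{t,i}$. In every model, $\xi_{t,i}$ is a fixed function of the innovations and of the current value of a deterministic *pattern* $\omega_{t,i}\in\{0,1\}$. The series is therefore strictly stationary between the switches of the pattern, which are its change points.

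In (i), the base model $\mathbb P_0$ has $\omega\equiv0$. All models used for (i) have at most two change points, so they also give the first term in (ii). For the second term in (ii), the base pattern $\omega_{t,1}$ starts at $0$ and switches after each $t_k=2k\delta$, for $1\le k\le\bar K$. The other pairs have zero pattern.

Consider an estimator with maximal risk $\varepsilon$. We may assume $\varepsilon\le1/4$. Let $\mathcal A$ be the event that its output is wrong for the base model, so that $\mathbb P_0(\mathcal A)\le\varepsilon$. Each alternative below has either a different number of change points, or one change point moved by at least $2r$. It therefore gives $\mathcal A$ probability at least $1-\varepsilon$.

**Step 1: the exponential term, for $b\ge\gamma_0$.** We form $N$ alternatives. Each raises the pattern from $0$ to $1$ on one of $N$ disjoint intervals of length $x$.

- In (i), fix $n\in\mathcal N$ and put $x=n$ and $\kappa=\kappa(n)$. Use the intervals $(sn,(s+1)n]$ with $1\le s\le\lfloor T/n\rfloor-2$, in each pair. Then $N\ge cdT/n$.
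- In (ii), put $x=2r$ and use $(t_k-2r,t_k]$ for odd $k$, in the first pair. Then $N\ge\bar K/2$.

Let $\bar{\mathbb P}$ be the uniform mixture of the alternatives. We construct models with jump size at least $\kappa$ such that
$$\chi^2(\bar{\mathbb P},\mathbb P_0)\le CN^{-1}e^{Cx/\Lambda(\kappa)}.\tag{2.6.11}$$

*Case 1: $\Lambda(\kappa)=\kappa^{-1/\gamma_0}$.* Let $\zeta=\pm p_0^{-1/q}$ with probability $p_0/2$ each, and $\zeta=0$ otherwise. Let the $\xi_{t,i}$ be independent signs with mean $\mu\omega_{t,i}$. Take
$$(p_0,\mu)=\begin{cases}(1,\ \kappa/\sigma^2),&q\ge4,\\ \big((\kappa/\sigma^2)^{q/(q-2)},\ 1\big),&q<4.\end{cases}$$
Then the jump is $\sigma^2p_0^{1-2/q}\mu=\kappa$, and $p_0\mu^2\le C/\Lambda(\kappa)$.

The data are a function of the independent vectors $(\zeta_{t-\ell,i},\zeta_{t-\ell,i}\xi_{t,i})$. Raising $\omega_{t,i}$ multiplies their likelihood by $1+\mu\xi_{t,i}\mathbb 1\{\zeta_{t-\ell,i}\ne0\}$. The $N$ likelihood ratios are thus independent under $\mathbb P_0$, each with mean one and second moment $(1+p_0\mu^2)^x$. This gives (2.6.11).

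*Case 2: $b=\gamma_0=1/2$.* Here $\phi\equiv0$. With i.i.d. standard Gaussian variables $g_{t,i}$ and $\mu=\kappa/\sigma^2$, let
$$\xi_{t,i}=\mu\omega_{t,i}+c_2\sum_{k\ge0}\frac{g_{t-k,i}}{k+1}.$$
Condition (2.6.10) holds for small $c_2$. The transfer function is $\Phi(z)=-c_2z^{-1}\log(1-z)$. On the unit circle, $|\Phi|$ is bounded away from zero, and it is at least $c\log(2x)$ when $|1-z|\le x^{-1/4}$. Therefore
$$|\Phi(z)|^{-2}\le C\{\log^{-2}(2x)+\sqrt x\,|1-z|^2\}.$$

Raising the pattern on the $s$th interval $I_s$ is equivalent to shifting $g$ by the square-summable array $y_s$ with Fourier transform $\mu\widehat{\mathbb 1}_{I_s}/\Phi$. A step function $\sum_su_s\mathbb 1_{I_s}$ has squared $\ell^2$ norm $x\sum u_s^2$, and its first difference has squared norm at most $4\sum u_s^2$. By Parseval's identity, the Gram matrix $\Gamma=(\langle y_s,y_{s'}\rangle)$ has operator norm
$$\rho\le C\kappa^2x/\log^2(2x)\le C\{1+x/\Lambda(\kappa)\}.$$
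For the last inequality, consider $x\le\kappa^{-2}$ and $x>\kappa^{-2}$ separately. The Gaussian likelihood ratios give
$$\chi^2\le N^{-2}\sum_{s,s'}(e^{\Gamma_{ss'}}-1)\le N^{-2}\sum_{s,s'}(\Gamma_{ss'}+e^\rho\Gamma_{ss'}^2)\le\frac{\rho+\rho^2e^\rho}N\le\frac{e^{3\rho}}N.$$
This proves (2.6.11).

In both cases, Cauchy–Schwarz gives $1/2\le\bar{\mathbb P}(\mathcal A)-\mathbb P_0(\mathcal A)\le\sqrt{\varepsilon\chi^2}$. Hence
$$\varepsilon\ge cNe^{-Cx/\Lambda(\kappa)}.$$
This is the exponential term in (ii). For (i), square the inequality to get
$$(dT/n)\,e^{-2Cn/\Lambda(\kappa(n))}\le C\varepsilon^2n/(dT).$$
The right-hand sides sum to at most $C\varepsilon$ over dyadic $n\le T$.

**Step 2: the excursion term.** In (i), let $\mathcal X=\mathcal N$. In (ii), let $\mathcal X=\{4r\}$ and $\kappa(4r)=\kappa$. For $x\in\mathcal X$ put $\mu_x=2\kappa(x)/\sigma^2\le1/2$. Take independent Bernoulli variables $\beta^x_{t,i}$ with success probability $p_x$, where
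$$xp_x=\min\big\{1/2,\ (c_3\Psi(x)/\mu_x)^q\big\}.$$
Give each length $x$ its own pattern $\omega^x$, with at most one of these patterns nonzero. Define
$$\xi_{t,i}=\sum_{x\in\mathcal X}\mu_x\max\{\omega^x_{t,i},\beta^x_{t-x+1,i},\ldots,\beta^x_{t,i}\}.$$

The summand for $x$ differs from $\mu_x\omega^x_{t,i}$ by at most $c_3\Psi(x)$ in $L^q$, and it depends only on the last $x$ innovations. By (2.6.2), $\sum_{x\in\mathcal X,\,x>m}\Psi(x)\le C\Psi(m)$. So (2.6.10) holds for small $c_3$. Since $xp_x\le1/2$, a switch of $\omega^x$ produces a jump of at least $\sigma^2\mu_x/2=\kappa(x)$.

For a *site* $(x,i,s)$, let $\mathbb P_{x,i,s}$ be the model obtained from the base model by setting $\omega^x_{t,i}=1$ for $s\le t<s+x$. In that model $\beta^x_{s,i}$ has no effect on the data. Consequently,
$$\mathbb P_0(\mathcal A\mid\beta^x_{s,i}=1)=\mathbb P_{x,i,s}(\mathcal A).\tag{2.6.12}$$
We use the following sites.

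- In (i), take all $x$ and $i$, with $x<s\le T-2x+1$. The model then has two change points, with spacing at least $x$.
- In (ii), take $i=1$ and $t_k-4r<s\le t_k-2r$ for odd $k$. The change point $t_k$ moves to $s-1$, and all spacings remain at least $\delta$.

Let $M$ be the number of these sites with $\beta^x_{s,i}=1$, and put $\nu=\mathbb E_0M$. By (2.6.12), $\mathbb E_0[M\mathbb 1_{\mathcal A}]\ge(1-\varepsilon)\nu$. Also $\mathbb E_0M^2\le\nu+\nu^2$. By Cauchy–Schwarz,
$$\varepsilon\ge\mathbb P_0(\mathcal A)\ge\frac9{16}\cdot\frac\nu{1+\nu}.$$
In (i), $\nu\ge c\sum_x(dT/x)\,xp_x$. In (ii), $\nu\ge\bar Kxp_x/4$. We obtain, respectively,
$$\varepsilon\ge c\min\Big\{1,\sum_{n\in\mathcal N}\frac{dT}n\Big(\frac{\Psi(n)}{\kappa(n)}\Big)^q\Big\}
\qquad\text{and}\qquad
\varepsilon\ge c\min\Big\{1,\bar K\Big(\frac{\Psi(4r)}\kappa\Big)^q\Big\}.$$

**Step 3: conclusion.** If $b\ge\gamma_0$, add the bounds of Steps 1 and 2. If $b<\gamma_0$, then $\phi\equiv0$, and for $x\ge1$,
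$$e^{-x/\Lambda(\kappa)}\le C(x\kappa^{1/b})^{-qb}\le C\{\Psi(x)/\kappa\}^q.$$
In this case Step 2 alone suffices. $\square$

# Chapter 3. Autocovariance change points in streaming data

## 3.1 Problem Setup

Observations now arrive indefinitely and satisfy Assumption 1. The lag-$\ell$ autocovariance equals $\Sigma^1$ for $\ell<t\le t_1$ and $\Sigma^2$ for $t>t_1+\ell$. Put $\kappa=\|\Sigma^2-\Sigma^1\|_{\max}$. The value $t_1=\infty$ means that no change occurs.

## 3.2 Monitoring statistic

For dyadic integers $n$, write $I_{n,i}=(in,(i+1)n]$. For $i\ge2$ put
$$\alpha_{n,i}=\frac{c_4\alpha}{i\log^3(ni)}.$$
These numbers sum to at most $\alpha$ for a small absolute constant $c_4$. Let $h_{n,i}$ be the smallest $h\in(0,1]$ with $n\ge8C_0\Lambda(h)$ and $2C_*d\,\Pi(c_*n,h)\le\alpha_{n,i}$. If it exists, raise an alarm at time $(i+1)n$ when
$$\|\widehat\Sigma_{I_{n,i}}(h_{n,i})-\widehat\Sigma_{I_{n,1}}(h_{n,i})\|_{\max}>2h_{n,i}.$$

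**Theorem 3.2.1** (Detection delay)**.** *With probability at least $1-\alpha$, the following statements hold. No alarm is raised at or before $t_1$. If $t_1<\infty$, an alarm is raised by time $t_1+3n$ for every dyadic integer $n\le t_1/2$ such that*
$$C(dt_1/n)(\log t_1)^3\,\Pi(cn,\kappa)\le\alpha,$$
*where $C$ is sufficiently large and $c$ is sufficiently small.*

Under geometric decay, (2.4.2) turns this into the delay bound $C\kappa^{-1/\gamma}\log(2dt_1/\alpha)$, provided that this quantity is at most $t_1$. The bound holds for every $q>2$, and its constant does not depend on $d$ or $t_1$.

## 3.3 Proofs for Chapter 3

*Proof of Theorem 3.2.1.* By Theorem 2.2.1 and a union bound, with probability at least $1-\alpha$ every estimate used in a test $(n,i)$ has error at most $h_{n,i}$, whenever its interval lies in one regime. Every scale in use exceeds $\ell$. Up to time $t_1$, both intervals of each test therefore lie in the first regime, and no alarm is raised.

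Let $n$ satisfy the displayed condition, and take $i=\lceil t_1/n\rceil+1\le2t_1/n$. The condition forces $n/\Lambda(\kappa)$ to be large, and it implies that $h_{n,i}$ exists and is at most $\kappa/5$. The intervals $I_{n,1}$ and $I_{n,i}$ lie in the first and second regime, respectively. The statistic is therefore at least $\kappa-2h_{n,i}>2h_{n,i}$, and an alarm is raised by time $(i+1)n\le t_1+3n$. $\square$
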